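# The Optimal Second-Order Correction of the Gaussian Test for Two Binary CART Splits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dsCART algorithm of Rutkowski, Jaworski, Pietruczuk and Duda compares two Gini gains by a Gaussian approximation, with the variance replaced by a bound quadratic in the number of classes $K$. We determine how far this test can be improved by estimating the variance instead. We consider one comparison of two fixed binary splits on $n$ independent, identically distributed elements. The error is the worst-case probability of a false decision as $n\to\infty$, with cell probabilities bounded away from zero. For two classes the test with estimated variance keeps its nominal level $\alpha$. For every $K\ge3$ it does not, and its error is $(1+o(1))/(e^2\ln(1/\alpha))$ as $\alpha\to0$. The main result is the exact cost of repairing it. For every $K\ge3$ and $\alpha<1/2$, adding $c/n$ to the threshold restores the level if and only if $c\ge(1+z^2)/2$, where $z$ is the $(1-\alpha)$-quantile of the standard normal distribution.

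**Keywords:** Data stream, decision trees, CART, Gini index, Gaussian approximation, lower bound

## 1. Introduction

A decision tree for a data stream has to choose each split after seeing a finite sample. In the CART algorithm [3] the preferred attribute is the one with the largest Gini gain. Its streaming versions therefore wait until the estimated gain of one attribute exceeds that of another by some threshold. A lower threshold makes the tree grow faster, but the probability of preferring the wrong attribute should stay below a given $\alpha$. The following approaches are known.

a) Domingos and Hulten [5] took the threshold from Hoeffding's inequality. Since the Gini gain is not a sample mean, it was later derived from McDiarmid's inequality [17], with refinements in [4, 11, 14]. These thresholds do not use the variance of the estimated gains. Amoukou et al. [1] allow repeated testing, but they compare predictive losses instead of impurity gains.

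b) Rutkowski, Jaworski, Pietruczuk and Duda [16], developing an idea of Jin and Agrawal [12], applied the delta method. They bounded the asymptotic variance of each gain by $Q(K)/n$, where $Q(K)=5K^2-8K+4$. This gives the threshold of the dsCART algorithm,

$$\epsilon_{G,K}=z\sqrt{2Q(K)/n},\qquad z=z_{(1-\alpha)}. \tag{1}$$

c) The same argument yields its smallest threshold when the variance is estimated from the sample. Zhou, Zhou and Hooker [21] use this test, which we call the *plug-in test*. It is justified by a central limit theorem for a fixed distribution.

d) The plug-in test is a Wald test, and such tests can be unreliable near points where the gradient degenerates [7, 9]. Second-order expansions are given in [15], and limit laws at singular points in [6]. The closest work is that of Shi [18] on Vuong's model selection test. She obtains a local limit of the kind used below, observes over-rejection, and corrects it with a modified statistic and simulated critical values.

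In this paper we find the worst-case error of the plug-in test and the smallest additive correction of order $1/n$ which restores its level. To our knowledge, neither was known. The results are as follows.

i. For $K\ge3$ the error is at least $2e^{-2}/(z^2+2)$. This bound is asymptotically exact as $\alpha\to0$, uniformly in $K$. At the nominal level $10^{-7}$ used in [16] it exceeds $0.009$. For $K=2$ the error is $\alpha$.

ii. For $K\ge3$ and every $\alpha<1/2$, the smallest valid correction is exactly $(1+z^2)/(2n)$. It does not depend on $K$. The proof rests on an inequality between the mean and the median of an indefinite Gaussian quadratic form.

iii. Near a given distribution at which both gains vanish, the error of the plug-in test is $\alpha^{4\kappa/(1+\kappa)^2+o(1)}$, where $\kappa$ is an explicit condition number.

All results concern one test of two fixed binary splits on independent, identically distributed data. They are asymptotic in $n$, with $K$ fixed and cell probabilities bounded away from zero. The lower bounds limit the improvements of (1) and do not contradict (1) itself.

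Section 2 introduces the notation, and Section 3 states the theorems. Section 4 gives the corrected procedure, which is compared with earlier bounds in Section 5. Section 6 concludes the paper. The proofs are in Appendix A.

## 2. The Gini gain and its variance

Consider one node and two attributes $a^x$ and $a^y$, each of which is binary or has a fixed partition of its values. For $i\in\{x,y\}$, let $I^i\in\{0,1\}$ indicate that $a^i$ sends an element to the left child. Let $C\in\{1,\dots,K\}$ be the class. The distribution $P$ of $(I^x,I^y,C)$ has $4K$ cells. We call $P$ *positive* if every cell has positive probability.

Let $V$ be the $C$-th unit vector of $\mathbb R^K$, and put

$$p=E[V],\qquad \xi^i=\frac{I^i-E[I^i]}{\sqrt{\operatorname{Var}I^i}},\qquad m^i=E[\xi^iV],\qquad q^i=E[V\mid I^i]=p+\xi^im^i.$$

The vectors $m^i$ lie in $\mathcal L=\{v\in\mathbb R^K:\sum_kv_k=0\}$. The Gini index of the node is $E|V-p|^2$, and the weighted Gini index of the split is $E|V-q^i|^2$. Hence the Gini gain is $g^i=E[\psi^i]=|m^i|^2$, where

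$$\psi^i=|V-p|^2-|V-q^i|^2=2\xi^i\,m^i\cdot(V-p)-(\xi^i)^2|m^i|^2. \tag{2}$$

Both $p$ and $q^i$ minimize the corresponding mean squared errors. The gradient of $g^i$ with respect to the cell probabilities is therefore $\psi^i$, and the variances in the delta method are

$$(\tau^i)^2=\operatorname{Var}\psi^i,\qquad \sigma^2=\operatorname{Var}(\psi^x-\psi^y).$$

A bar denotes a quantity computed from the empirical distribution of $n$ elements. Fix $\alpha\in(0,1/2)$ and $c\ge0$. We study the test which declares $a^x$ better than $a^y$ when

$$\bar g^x-\bar g^y>\frac{z\,\bar\sigma}{\sqrt n}+\frac cn. \tag{3}$$

If a branch is empty in the sample, no decision is made. The plug-in test is the case $c=0$.

## 3. Main Results

A confidence guarantee should hold without knowledge of the stream, so the least favorable stream may depend on $n$. For a positive $P$ with $g^x\le g^y$ we define

$$\operatorname{Err}_c(P)=\sup\ \limsup_{n\to\infty}\ \Pr\nolimits_{P_n}\{\text{(3) holds}\}.$$

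The supremum is over sequences $P_n\to P$ such that $g^x\le g^y$ under every $P_n$. Let $\operatorname{Err}_c^K$ be the supremum of $\operatorname{Err}_c(P)$ over all such $P$ with $K$ classes. By compactness,

$$\operatorname{Err}_c^K=\sup_{\eta>0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_\eta}\Pr\nolimits_P\{\text{(3) holds}\},$$

where $\mathcal P_\eta$ consists of the distributions with $g^x\le g^y$ and all cell probabilities at least $\eta$.

**Theorem 1.** *For two classes, $\operatorname{Err}_0^2=\alpha$. For every $K\ge3$,*

$$\frac{2e^{-2}}{z^2+2}\le\operatorname{Err}_0^K\le\frac{2e^{-2}+o(1)}{z^2}, \tag{4}$$

*where $o(1)\to0$ as $\alpha\to0$, uniformly in $K$. In particular, $\operatorname{Err}_0^K=(1+o(1))/(e^2\ln(1/\alpha))$. The lower bound holds even if the class distribution is prescribed to be any $p$ with positive entries.*

Proof: see Appendix A.

The two-class statement is included for contrast. Its limiting statistic is that of Sobel's test [19], which is known to be conservative. The next theorem is the main result.

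**Theorem 2.** *Let $K\ge3$ and $\alpha\in(0,1/2)$. Then $\operatorname{Err}_c^K\le\alpha$ if and only if*

$$c\ge\frac{1+z^2}{2}.$$

Proof: see Appendix A.

The third theorem locates the failure of the plug-in test. We call a positive $P$ *degenerate* if $g^x=g^y=0$. For such $P$ consider the following operators on $\mathcal L$:

$$\Sigma=E[(V-p)(V-p)^T],\qquad \Gamma=E[\xi^x\xi^y(V-p)(V-p)^T].$$

Let $\lambda_1\ge\dots\ge\lambda_{K-1}$ be the square roots of the eigenvalues of $4(\Sigma+\Gamma)(\Sigma-\Gamma)$. They are positive by Lemma 1. Put $\kappa=\lambda_1/\lambda_{K-1}$.

**Theorem 3.** *Let $P$ be positive with $g^x\le g^y$.*

1. *If $P$ is not degenerate, then $\operatorname{Err}_0(P)\le\alpha$.*
2. *If $P$ is degenerate and $\kappa=1$, then $\operatorname{Err}_0(P)=\alpha$.*
3. *If $P$ is degenerate and $\kappa>1$, then $\operatorname{Err}_0(P)>\alpha$ for every $\alpha\in(0,1/2)$, and*

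$$\operatorname{Err}_0(P)=\alpha^{4\kappa/(1+\kappa)^2+o(1)}\qquad(\alpha\to0). \tag{5}$$

Proof: see Appendix A.

**Remark 1**

The lower bounds do not depend on exact ties. The probability in Lemma 2 is continuous in the local parameter, so the same bounds hold if $g^x<g^y$ is required under every $P_n$.

**Remark 2**

Formula (A.19) of [16] has $(\tau^x)^2+(\tau^y)^2$ in place of $\sigma^2$. If $I^x$, $I^y$ and $C$ are independent under $P$, the two estimates are asymptotically equivalent (see the proof of Lemma 2). The lower bound in (4) and the necessity in Theorem 2 can both be obtained from such $P$. They therefore apply to this variant of the test as well.

**Example 1**

Let $K=3$ and $p=(\frac{1-s}2,\frac{1-s}2,s)$ with $0<s<1/3$. Let the attributes be independent given the class, with $\Pr\{I^i=1\mid C=k\}=\frac12(1+m^i_k/p_k)$, where

$$m^x=\sqrt{\frac{1-s}{3n}}\,(1,1,-2),\qquad m^y=\sqrt{\frac{1-s}{n}}\,(1,-1,0).$$

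Both gains equal $2(1-s)/n$. The gain of $a^x$ comes from the rare class and contributes little to the variance. In some samples neither attribute appears to separate classes 1 and 2. Then $\bar\sigma$ collapses while $\bar g^x$ does not, and the plug-in test prefers $a^x$.

Letting $n\to\infty$ and then $s\to0$ gives the lower bound in (4). Its value is about $0.0134$ for $\alpha=10^{-5}$ and $0.0093$ for $\alpha=10^{-7}$. To reach a true level of $10^{-7}$ with $c=0$, the multiplier $z\approx5.2$ would have to be replaced by a number above $1645$.

**Example 2**

For the limiting distribution in Example 1 we have $\kappa=1/(3s)$. The exponent in (5) is $12s/(1+3s)^2$, which is about $0.71$ for $s=0.1$ and $0.11$ for $s=0.01$.

## 4. The corrected splitting procedure

Theorem 2 leads to the following procedure for a leaf with $D$ binary attributes.

**Algorithm 1: The corrected Gaussian test**

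Inputs: the counts of $n$ elements in the leaf, and the level $\alpha$.
Output: a splitting attribute, or no decision.

1. For each attribute $a^i$, branch and class $k$, compute $\bar\psi^i=2(\bar q^i_k-\bar p_k)+|\bar p|^2-|\bar q^i|^2$.
2. Compute $\bar g^i$ as the sample mean of $\bar\psi^i$. Let $a^x$ have the largest $\bar g^i$.
3. For each $y\ne x$, compute the sample standard deviation $\bar\sigma$ of $\bar\psi^x-\bar\psi^y$ and
$$\epsilon^*=\frac{z\,\bar\sigma}{\sqrt n}+\frac{1+z^2}{2n}. \tag{6}$$
4. If $\bar g^x-\bar g^y>\epsilon^*$ for every $y\ne x$, return $a^x$.

A suboptimal attribute is returned only if it passes the test against a fixed optimal one. If the cell probabilities of every pair are bounded away from zero, the asymptotic error of one call is therefore at most $(D-1)\alpha$.

Step 3 needs the joint counts of two attributes. If only the counts stored by dsCART are available, $\bar\sigma$ can be replaced by its upper bound $\bar\tau^x+\bar\tau^y$.

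## 5. Comparison with earlier bounds

Neither coefficient in (6) can be lowered when $K\ge3$. For the second term this is Theorem 2. For the first, take a positive $P$ with $g^x=g^y>0$. Multiplying that term by $\theta<1$ gives the limiting error $1-\Phi(\theta z)>\alpha$, where $\Phi$ is the standard normal distribution function.

Squared distances in the simplex are at most 2, so $\bar\sigma\le2$ for every $K$. The corresponding coefficient $\sqrt{2Q(K)}$ in (1) is 4 for two classes and grows linearly with $K$.

**Example 3**

Take $K=3$, $n=10000$ and $\alpha=0.05$, as in Example 1 of [16]. Then $\epsilon_{G,3}\approx0.1163$, and the threshold $8\sqrt{\ln(1/\alpha)/(2n)}$ of [17] is about $0.0979$. Formula (6) gives at most $0.0331$ for any sample, and the correction accounts for less than $0.0002$ of this value.

Concentration bounds such as those in [4] hold for each finite $n$. The guarantee for (6), like the argument for (1), is asymptotic.

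## 6. Conclusions

For one asymptotic comparison of two fixed binary splits, the variance bound $Q(K)$ can be replaced by the estimated variance. With two classes nothing else is needed. With three or more classes the worst-case error then decreases only like $1/\ln(1/\alpha)$, and the exact price of restoring the level is the term $(1+z^2)/(2n)$. The failure occurs at gains of order $1/n$, so it concerns the stated confidence and not a large loss of impurity. Repeated testing, optimization over partitions and cells of vanishing probability are not covered by these theorems.

## Appendix A.

Throughout, $\varepsilon$ is a standard normal vector and $Z=w+\varepsilon$. We use three known results.

- **Gaussian isoperimetry** [2, 20]. If $N$ is closed and $\Pr\{Z\in N\}\ge1/2$, then $\Pr\{\operatorname{dist}(Z,N)>z\}\le\alpha$.
- **Hypercontractivity** [10, Chapter 5]. A polynomial $W$ of degree at most two in $\varepsilon$ satisfies $\|W\|_r\le(r-1)\|W\|_2$ for $r\ge2$.
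- **The inversion formula** [8]. If $Y$ has a continuous distribution, then $\Pr\{Y>0\}=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}E[e^{itY}]\,dt/t$, as an improper integral.

For a degenerate $P$, let $\Omega$ be the covariance operator on $\mathcal L^2$ of $\zeta=(\xi^x(V-p),\,\xi^y(V-p))$. Put

$$J=\operatorname{diag}(I,-I),\qquad H=2\Omega^{1/2}J\Omega^{1/2},\qquad f(u)=\tfrac12u^THu,\qquad G(u)=|Hu|.$$

We write $L=\lambda_1$ and $\ell=\lambda_{K-1}$. Lemmas 1 and 2 reduce the problem to a Gaussian one. Lemmas 3–7 solve it, and the theorems are deduced at the end.

**Lemma 1.** *For a degenerate $P$, the operator $\Omega$ is positive definite, and the eigenvalues of $H$ are $\pm\lambda_1,\dots,\pm\lambda_{K-1}$, with $0<\ell\le L\le1$.*

*Proof.* The vector $\zeta$ has mean zero. Suppose $(v,v')\cdot\zeta=0$ in all cells. Changing $I^x$ alone shows that $v\cdot(V-p)=0$ for every class. So $v\in\mathcal L$ has equal coordinates and vanishes. Likewise $v'=0$, and $\Omega$ is positive definite.

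Since $m^x=m^y=0$, each $I^i$ is independent of $C$. Hence

$$\Omega=\begin{pmatrix}\Sigma&\Gamma\\ \Gamma&\Sigma\end{pmatrix}.$$

The exchange of the two components commutes with $\Omega$ and anticommutes with $J$, so the spectrum of $H$ is symmetric. In sum and difference coordinates, $\Omega=\operatorname{diag}(\Sigma+\Gamma,\Sigma-\Gamma)$ and $J$ is the exchange. As $H$ is invertible and similar to $2J\Omega$, squaring identifies its eigenvalues.

Finally, $H\preceq2\Omega^{1/2}\operatorname{diag}(I,0)\Omega^{1/2}$, and the nonzero eigenvalues of the latter operator are those of $2\Sigma$. We have

$$v^T\Sigma v=\operatorname{Var}(v_C)\le\tfrac14(\max_kv_k-\min_kv_k)^2\le\tfrac12|v|^2,$$

so $L\le1$. □

In an eigenbasis of $H$ we can thus write

$$f(Z)=\tfrac12\sum_j\lambda_j(A_j^2-B_j^2),\qquad G(Z)^2=\sum_j\lambda_j^2(A_j^2+B_j^2), \tag{A.1}$$

with independent normal variables $A_j,B_j$ of unit variance. In particular $E f(Z)=f(w)$.

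**Lemma 2.** *Let $P$ be positive with $g^x\le g^y$. If $P$ is not degenerate, then $\operatorname{Err}_c(P)\le\alpha$. If it is degenerate, then*

$$\operatorname{Err}_c(P)=S_c:=\sup_{w:\,f(w)\le0}\Pr\{f(Z)>zG(Z)+c\},\qquad\text{and}\qquad S_c\ge\alpha.$$

*Proof.* Suppose $\sigma=0$ under $P$. Then $\psi^x-\psi^y=2V\cdot(q^x-q^y)+|q^y|^2-|q^x|^2$ is the same in all cells. For each value of $(I^x,I^y)$, the vector $q^x-q^y\in\mathcal L$ then has equal coordinates and vanishes. This forces $m^x=m^y=0$.

So $\sigma>0$ if $P$ is not degenerate. The gains are smooth near $P$. By the Lindeberg theorem and the delta method, under $P_n\to P$,

$$\sqrt n\,\big[(\bar g^x-\bar g^y)-(g^x-g^y)(P_n)\big]/\bar\sigma\Rightarrow N(0,1).$$

The first claim follows.

Now let $P$ be degenerate, and write $m=(m^x,m^y)$. The gradient of $m$ at $P$ is $\zeta$, because $m(P)=0$. Put $u_n=\sqrt n\,\Omega^{-1/2}\bar m$ and $w_n=\sqrt n\,\Omega^{-1/2}m(P_n)$. Then

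$$u_n-w_n\Rightarrow\varepsilon,\qquad f(w_n)\le0,\qquad n(\bar g^x-\bar g^y)=f(u_n).$$

By (2), in every cell $\bar\psi^x-\bar\psi^y=2(J\bar m)\cdot\bar\zeta+O_p(|\bar m|^2)$. In probability, $\bar m\to0$ and the sample covariance of $\bar\zeta$ tends to the positive definite $\Omega$. Hence

$$\sqrt n\,\bar\sigma=(1+o_p(1))\,G(u_n).$$

If $\Gamma=0$, the same calculation gives $n[(\bar\tau^x)^2+(\bar\tau^y)^2]=(1+o_p(1))G(u_n)^2$, which was used in Remark 2.

Passing to subsequences, we have two cases.

- If $w_n\to w$, the probability of (3) tends to $\Pr\{f(Z)>zG(Z)+c\}$. The boundary of this event is null, since it lies in the zero set of the nonzero polynomial $(f-c)^2-z^2G^2$.
- If $|w_n|\to\infty$, then $f(u_n)=f(w_n)+Hw_n\cdot(u_n-w_n)+O_p(1)$ and $G(u_n)=|Hw_n|+O_p(1)$. The upper limit of the probability is then at most $\alpha$.

The expansion in the second case, applied to $Z$ with $f(w)=0$ and $|w|\to\infty$, gives $S_c\ge\alpha$. Thus $\operatorname{Err}_c(P)\le S_c$.

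Conversely, for $v,v'\in\mathcal L$ and large $n$ put

$$P_n(i,j,k)=P(i,j,k)+n^{-1/2}\big[(2i-1)v_k+(2j-1)v'_k\big].$$

This preserves the distributions of $(I^x,I^y)$ and of $C$. The vectors $\sqrt n\,m^x$ and $\sqrt n\,m^y$ are fixed nonzero multiples of $v$ and $v'$. So every constant sequence $w_n=w$ can be realized, and $\operatorname{Err}_c(P)\ge S_c$. □

The proof of the next lemma moves the inversion integral to a curve on which the exponent is real. This is the steepest descent method, in the form used by Kwaśnicki [13] for Lévy processes with completely monotone jumps.

**Lemma 3.** *Let $Y=y_0+\sum_j(b_j\varepsilon_j+\frac12h_j\varepsilon_j^2)$, where the sum is finite and nonempty and all $h_j\ne0$. For $\operatorname{Im}s>0$ put*

$$\Psi(s)=y_0s+\frac12\sum_j\left(\frac{b_j^2s^2}{1-sh_j}-\ln(1-sh_j)\right),$$

*with the principal logarithm, so that $E[e^{itY}]=e^{\Psi(it)}$. If $\operatorname{Im}\Psi(it)\le0$ for all $t>0$, then $\Pr\{Y>0\}\le1/2$.*

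*Proof.* Fix $\delta>0$ and let $F(s)=\Psi(s)+i\delta s$. For $t>0$, $e^{F(it)}$ is the characteristic function of the sum $Y_\delta$ of $Y$ and an independent Cauchy variable of scale $\delta$.

The identity $-\ln(1-sh)=sh+\int_0^h\frac{s^2v}{1-sv}\,dv$ shows that

$$\Psi(s)=sE[Y]+\int\frac{s^2}{1-sv}\,M(dv)$$

for a finite positive measure $M$ with compact support. Write $s=re^{i\omega}$ and $a=r\cos\omega$. Then

$$\frac{\operatorname{Im}F(s)}{\operatorname{Im}s}=E[Y]+\int\frac{2a-vr^2}{1-2av+v^2r^2}\,M(dv)+\delta\cot\omega. \tag{A.2}$$

For fixed $r$, the derivative of the integrand with respect to $a$ is $2/|1-sv|^4>0$. So (A.2) has a negative derivative in $\omega$. It tends to $+\infty$ as $\omega\to0$, and it is nonpositive at $\omega=\pi/2$ by assumption. Hence it has a unique zero $\omega(r)\in(0,\pi/2]$, which is smooth in $r$.

Let $U=\operatorname{Im}F$, as a function of $\varrho=\ln r$ and $\omega$. On the curve $\omega=\omega(r)$ we have $U=0$ and $U_\omega<0$. By the Cauchy–Riemann equations, along this curve

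$$\frac{d}{d\varrho}\operatorname{Re}F=U_\omega+\frac{U_\varrho^2}{U_\omega}<0.$$

Thus $\Theta(r)=\exp F(re^{i\omega(r)})$ is positive and decreasing.

As $s\to0$ we have $F(s)\to0$. As $|s|\to\infty$ we have $\Psi(s)=\beta s-\frac12\sum_j\ln(1-sh_j)+O(1)$ for some real $\beta$, and the assumption gives $\beta\le0$. Therefore $e^{F(s)}\to0$ uniformly in the first quadrant.

The function $e^{F(s)}/s$ is analytic in the upper half-plane. Replace the segment from $ir_1$ to $ir_2$ by an arc of radius $r_1$, the curve, and an arc of radius $r_2$. As $r_1\to0$ and $r_2\to\infty$, taking imaginary parts and integrating by parts gives

$$\begin{aligned}\int_{r_1}^{r_2}\operatorname{Im}e^{F(it)}\frac{dt}t&=\omega(r_1)-\frac\pi2+\int_{r_1}^{r_2}\Theta(r)\,\omega'(r)\,dr+o(1)\\&=\int_{r_1}^{r_2}\Big(\frac\pi2-\omega(r)\Big)\Theta'(r)\,dr+o(1).\end{aligned}$$

The last integral is nonpositive. By the inversion formula, $\Pr\{Y_\delta>0\}\le1/2$. Letting $\delta\to0$ proves the lemma. □

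**Lemma 4.** *For every $w$, $\Pr\{f(Z)>f(w)+L/2\}\le1/2$.*

*Proof.* It suffices to prove the inequality with any $L'>L$ in place of $L$. Write $b=Hw=b_++b_-$, according to the positive and negative spectral subspaces of $H$. Choose a unit vector $\nu$ in the negative subspace with $b_-=|b_-|\nu$. Put

$$\tilde H=H+L'\nu\nu^T,\qquad Y=b\cdot\varepsilon+\tfrac12\varepsilon^T\tilde H\varepsilon-L'/2.$$

Then $Y\ge f(Z)-f(w)-L'/2$. The matrix $\tilde H$ is invertible, because $1+L'\nu^TH^{-1}\nu\le1-L'/L<0$. By Lemma 3 it is enough to show that, for $t>0$,

$$2\operatorname{Im}\Psi(it)=\Big(\sum_j\arctan(t\tilde h_j)-L't\Big)-t^2\operatorname{Im}\big[b^T(I-it\tilde H)^{-1}b\big]\le0. \tag{A.3}$$

Here $\tilde h_j$ and $h_j$ are the ordered eigenvalues of $\tilde H$ and $H$.

We have $\tilde h_j\ge h_j$ and $\sum_j(\tilde h_j-h_j)=L'$. By the symmetry of the spectrum, $\sum_j\arctan(th_j)=0$. Since $\arctan$ is 1-Lipschitz, the first term of (A.3) is nonpositive.

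Both spectral subspaces are invariant under $\tilde H$, so $b_+$ and $b_-$ contribute separately to the quadratic form in (A.3). The contribution of $b_+$ has a nonnegative imaginary part, since $\operatorname{Im}(1-ith)^{-1}>0$ for $h>0$.

For $b_-$ put $M_k=\nu^TH^k(I+t^2H^2)^{-1}\nu$ and $R=\nu^T(I-itH)^{-1}\nu=M_0+itM_1$. By the Sherman–Morrison formula,

$$\nu^T(I-it\tilde H)^{-1}\nu=\frac{R}{1-itL'R}.$$

The imaginary part of this number has the sign of $M_1+L'|R|^2$. Using $M_0+t^2M_2=1$, we obtain

$$M_1+L'|R|^2=M_0(M_1+L'M_0)+t^2M_1(M_2+L'M_1).$$

The vector $\nu$ involves only eigenvalues in $[-L,0)$. Hence $M_0\ge0$, $M_1+L'M_0\ge0$, $M_1\le0$ and $M_2+L'M_1\le0$. The expression is nonnegative, which proves (A.3). □

**Lemma 5.** *If $c<\frac12(L-\ell)(1+z^2)$, then $S_c>\alpha$.*

*Proof.* Put $d=L-\ell$. Take unit eigenvectors of $H$ for the eigenvalues $\ell$ and $-L$. Let $\nu$ be their combination with coefficients $\sqrt{\ell/(L+\ell)}$ and $\sqrt{L/(L+\ell)}$, respectively. Then

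$$|\nu|=1,\qquad \nu^TH^{-1}\nu=0,\qquad \nu^TH\nu=-d.$$

For small $\delta>0$ take $w=H^{-1}\nu/\delta$, so that $f(w)=0$. Write $\varepsilon=t\nu+\varepsilon'$ with $\varepsilon'\perp\nu$. The inequality $\sqrt{1+a}\le1+a/2$ gives $\delta(f(Z)-zG(Z)-c)\ge T-z$, where

$$T=t+\delta R(t,\varepsilon')-\tfrac12z\delta^2|H\varepsilon|^2,\qquad R(t,\varepsilon')=\tfrac12\varepsilon^TH\varepsilon-z\nu^TH\varepsilon-c.$$

Let $M=\ln(1/\delta)$. Outside an event of probability $o(\delta)$, both $|t|$ and $|\varepsilon'|$ are at most $M$. In this range $T=t+O(\delta M^2)$ and $\partial T/\partial t=1+O(\delta M)$. So $T>z$ exactly when $t$ exceeds a value of the form

$$z-\delta R(z,\varepsilon')+O(\delta^2M^3).$$

Integrating over $t$ and then over $\varepsilon'$, we get

$$S_c\ge\alpha+\delta\,\Phi'(z)\,E[R(z,\varepsilon')]+o(\delta).$$

Since $\operatorname{tr}H=0$, we have $E[\varepsilon'^TH\varepsilon']=d$. Thus

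$$E[R(z,\varepsilon')]=\tfrac12(d-dz^2)+dz^2-c=\tfrac12d(1+z^2)-c>0.\qquad\square$$

The constant in the next lemma is the one familiar from the Kantorovich inequality.

**Lemma 6.** *Let $\gamma=4L\ell/(L+\ell)^2$. If $f(w)\le0$, then $\sqrt\gamma\,f(u)\le G(u)\,|u-w|$ for all $u$. If $L>\ell$, equality holds for some $u,w$ with $f(u)>0=f(w)$.*

*Proof.* We may assume $f(u)>0$. Put $\theta=f(u)/G(u)^2$. For each eigenvalue $h$ of $H$ put $y_h=1-\theta h$. Define

$$\chi(y)=y+\frac1{\gamma y},\qquad M=\max_{h<0}\chi(y_h)>1,\qquad t=\frac{\theta}{M-1}.$$

We claim that for every eigenvalue $h$ we have $M>y_h$ and

$$\frac{\theta h}{M-y_h}\ge\gamma\theta h\,y_h. \tag{A.4}$$

For $h<0$ this follows from $M-y_h\ge1/(\gamma y_h)>0$. For $h>0$ we have $y_h<1<M$, and (A.4) is immediate if $y_h\le0$. Otherwise, for every $h'<0$ we have $0<y_h<y_{h'}$, and the inequality of arithmetic and geometric means gives

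$$y_hy_{h'}\le(1-\theta\ell)(1+\theta L)\le1/\gamma.$$

Hence $\chi(y_h)\ge\chi(y_{h'})$. So $M-y_h\le1/(\gamma y_h)$, and (A.4) holds.

Now $1+th=(M-y_h)/(M-1)>0$. For coordinates $u_j,w_j$ belonging to the eigenvalue $h$, minimization over $w_j$ and (A.4) give

$$(u_j-w_j)^2+thw_j^2\ge\frac{th}{1+th}u_j^2=\frac{\theta h}{M-y_h}u_j^2\ge\gamma(\theta h-\theta^2h^2)u_j^2.$$

Summing and using $f(w)\le0$, we obtain

$$|u-w|^2\ge\gamma\big(2\theta f(u)-\theta^2G(u)^2\big)=\gamma f(u)^2/G(u)^2.$$

For equality, use two coordinates with eigenvalues $\ell$ and $-L$. Take $u=(L^{3/2},\ell^{3/2})$, and let $w$ be its projection on the line spanned by $(\sqrt L,\sqrt\ell)$. Then $f(w)=0$ and

$$\frac{f(u)}{G(u)}=\tfrac12(L-\ell)\sqrt{L+\ell},\qquad |u-w|=(L-\ell)\sqrt{\frac{L\ell}{L+\ell}}.\qquad\square$$

**Lemma 7.** *As $z\to\infty$, $S_0\le(2e^{-2}+o(1))/z^2$, uniformly in $K$ and in the $\lambda_j$.*

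*Proof.* The event $f>zG$ does not change when $H$ is rescaled, so let $L=1$. Fix $w$ with $f(w)\le0$, and omit the argument $Z$. Put $W=f-Ef$ and $v^2=EG^2$. Then $f\le W$ and

$$EW^2=|Hw|^2+\tfrac12\operatorname{tr}H^2\le v^2,\qquad EW^4\le3^4v^4,\qquad EW^8\le7^8v^8. \tag{A.5}$$

For $s>0$, with $h_j$ running over the eigenvalues of $H$,

$$Ee^{-sG^2}=\prod_j(1+2sh_j^2)^{-1/2}\exp\Big(-\frac{sh_j^2w_j^2}{1+2sh_j^2}\Big).$$

Since $e^{-a}\le(1+2a)^{-1/2}$ for $a\ge0$, this product is at most $(1+2sv^2)^{-1/2}$. Since $h_j^2\le1$, for $s=1/2$ it is also at most $e^{-v^2/4}$. Markov's inequality, with $s=1/(2\delta^2v^2)$ and with $s=1/2$, gives

$$\Pr\{G\le\delta v\}\le2\delta\quad(\delta>0),\qquad \Pr\{G\le v/2\}\le e^{-v^2/8}. \tag{A.6}$$

If $v^2\ge24\ln z$, then

$$\Pr\{f>zG\}\le e^{-v^2/8}+\Pr\{W>zv/2\}=O(z^{-3}).$$

Assume now that $v^2<24\ln z$. Separate the first pair in (A.1), writing

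$$f=\tfrac12(A_1^2-B_1^2)+f',\qquad G^2=\rho^2+G'^2,\qquad \rho^2=A_1^2+B_1^2.$$

Put $W'=f'-Ef'$ and $v'^2=EG'^2\le v^2$. The bounds (A.5) and (A.6) also hold for the primed quantities. Let

$$\mu=\tfrac12\big[(EA_1)^2+(EB_1)^2\big]\le12\ln z.$$

Since $Ef\le0$, we have $Ef'\le\mu$.

Outside an event of probability $O(z^{-3})$, both $\rho$ and $|W'|$ are at most $\sqrt z$. Then $f>zG$ implies $\mu+W'>z_1G$, where $z_1=z-\sqrt z/2$. Hence

$$\rho^2<\big[(\mu+W')^2-z_1^2G'^2\big]/z_1^2.$$

Given the other coordinates, this places $(A_1,B_1)$ in a disc of radius $O(z^{-1/2})$ about the origin. Its density there is at most $(1+o(1))e^{-\mu}/(2\pi)$. Therefore

$$\Pr\{f>zG\}\le(1+o(1))\frac{e^{-\mu}}{2z^2}\,E\big[(\mu+W')^2-z_1^2G'^2\big]_++O(z^{-3}). \tag{A.7}$$

We use the inequality

$$(\mu+W')^2\le(1+1/\ln z)\mu^2+(1+\ln z)W'^2.$$

For large $z$, its last term can exceed $z_1^2G'^2$ only on the event $\mathcal B=\{|W'|>\sqrt z\,G'\}$. By (A.5) and (A.6),

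$$\Pr\mathcal B\le\Pr\{G'\le z^{-1/3}v'\}+\Pr\{|W'|>z^{1/6}v'\}\le3z^{-1/3}.$$

The Cauchy–Schwarz inequality gives $(1+\ln z)E[W'^2\mathbf 1_{\mathcal B}]=O(z^{-1/6}\ln^2z)$. So the expectation in (A.7) is at most $(1+o(1))\mu^2+o(1)$. The lemma follows from $\mu^2e^{-\mu}\le4e^{-2}$. All implied constants are absolute. □

We can now prove the theorems.

**Proof of Theorem 3.** Part 1 is contained in Lemma 2. For a degenerate $P$, the same lemma gives $\operatorname{Err}_0(P)=S_0\ge\alpha$.

Let $\kappa=1$ and $f(w)\le0$. The variables $\sum_jA_j^2$ and $\sum_jB_j^2$ are independent and noncentral chi-square with equal degrees of freedom. The noncentrality of the first does not exceed that of the second. Hence $N=\{f\le0\}$ has probability at least $1/2$. By Lemma 6, $f(Z)>zG(Z)$ implies $\operatorname{dist}(Z,N)>z$. Isoperimetry gives $S_0\le\alpha$.

Let $\kappa>1$. Lemma 5 gives $S_0>\alpha$. Recall that $z^2\sim2\ln(1/\alpha)$. By Lemma 6,

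$$S_0\le\Pr\{|\varepsilon|^2>\gamma z^2\}=\alpha^{\gamma+o(1)},\qquad \gamma=4\kappa/(1+\kappa)^2.$$

For the converse, fix $\delta>0$ and scale the pair giving equality in Lemma 6 so that $f(u)/G(u)=1+\delta$. By continuity and homogeneity, for large $z$ the unit ball about $zu$ lies in $\{f>zG\}$. Under the mean $zw$ this ball has probability $\alpha^{\gamma(1+\delta)^2+o(1)}$. Letting $\delta\to0$ proves (5). □

**Proof of Theorem 1.** For $K=2$ we always have $\kappa=1$, so Theorem 3 applies. For $K\ge3$ the upper bound follows from Lemmas 2 and 7, since $\alpha=o(z^{-2})$.

For the lower bound we need degenerate distributions with $\lambda_2/\lambda_1\to0$. One choice makes $I^x,I^y,C$ independent and lets $p\to(\frac12,\frac12,0,\dots,0)$. The $\lambda_j$ are then the eigenvalues of $2\Sigma$, so

$$\lambda_1\to1,\qquad \lambda_2,\dots,\lambda_{K-1}\to0. \tag{A.8}$$

For a prescribed $p$ take instead

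$$P(i,j,k)=\tfrac14p_k\big[1+r_k(2i-1)(2j-1)\big],\qquad r_1=0,\quad r_2=\dots=r_K\uparrow1.$$

Then $\Sigma+\Gamma\succeq\Sigma\succ0$, while $\Sigma-\Gamma$ tends to an operator of rank one. Again $\lambda_2/\lambda_1\to0$.

In either case rescale $H$ so that $\lambda_1=1$. Choose $EB_1=2$, $EA_2=2/\sqrt{\lambda_2}$ and all other means zero. Then $f(w)=0$. As $\lambda_2\to0$,

$$(f(Z),G(Z))\Rightarrow\big(2+\tfrac12(A_1^2-B_1^2),\ \rho\big),\qquad \rho^2=A_1^2+B_1^2.$$

In the limit, $f>zG$ holds whenever $2-\rho^2/2>z\rho$, that is, whenever $\rho<\rho_0=\sqrt{z^2+4}-z$. Integration in polar coordinates gives

$$\Pr\{\rho<\rho_0\}=e^{-2}\int_0^{\rho_0}re^{-r^2/2}\sum_{j\ge0}\frac{r^{2j}}{(j!)^2}\,dr.$$

For $r\le\rho_0\le2$ the series is at least $(1+r^2/2)^2\ge e^{r^2/2}$. Moreover,

$$\rho_0^2=\frac{16}{(\sqrt{z^2+4}+z)^2}\ge\frac4{z^2+2}.$$

The probability is therefore at least $e^{-2}\rho_0^2/2\ge2e^{-2}/(z^2+2)$. Lemma 2 completes the proof. □

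**Proof of Theorem 2.** Let $c\ge(1+z^2)/2$. By Lemma 2 it suffices to show $S_c\le\alpha$ for every degenerate $P$. Let $f(w)\le0$. By Lemma 4, the closed set $N=\{f\le L/2\}$ has probability at least $1/2$. By isoperimetry, with probability at least $1-\alpha$ there is a point $u\in N$ with $|u-Z|\le z$. Expanding $f$ about $Z$ gives

$$L/2\ge f(u)\ge f(Z)-zG(Z)-Lz^2/2.$$

Since $L\le1$, it follows that $f(Z)\le zG(Z)+c$. Thus $S_c\le\alpha$.

Now let $c<(1+z^2)/2$. By (A.8) there is a degenerate $P$ with $c<\frac12(L-\ell)(1+z^2)$. Lemmas 2 and 5 give $\operatorname{Err}_c(P)>\alpha$. □
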